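# Short regenerative cycles for discrete-event systems with many interchangeable clocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting the joint law of many nonexponential clocks succeeds with exponentially small probability. We show that this loss can be avoided when the clocks are interchangeable. We consider stationary ergodic systems with a fixed number of clock types, regular lifetime densities, no cancellation, and clock counts with at most Poisson-order variance. For these systems we construct i.i.d. cycles of the state process from a minorization whose constant does not depend on the number of clocks. Each regeneration test is exact and takes polynomial expected time. With regular light-tailed clocks, the mean cycle length is $O(\log k)$ for a single-server queue fed by $k$ renewal sources, and $O(\sqrt k\log k)$ for the GI/GI/$k$ queue in the Halfin–Whitt regime. We also find the limiting optimal splitting probability for independent stationary clocks.

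*Keywords:* Regenerative processes; Many-server queues; Permanents

## 1. Introduction

Consider $n$ independent components, each replaced when it fails, that have been in service for a long time. Their lifetimes share a nonexponential density, so their ages carry information about their next failures. One may nevertheless seek an event, defined with the help of extra coin flips, given which the coming failure times are exactly independent of the ages. How likely can such an event be when $n$ is large?

This question bears on whether the regenerative method can handle large systems. Regenerations of a general discrete-event system are obtained by splitting [1,18]. Henderson and Glynn [8] showed that this usually involves an $m$-step transition kernel that is hard to compute, and in [9] they showed that variates from the kernel are in general no substitute. Knowledge of the clock distributions sometimes helps [7,17]. However, as noted in [9], the construction in [7] gives excessively long cycles unless few events are active. A queue fed by many renewal sources is the standard example [9,21].

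We show that the difficulty comes from keeping track of which clock is which. If the clocks keep their labels, the probability in our question decays exponentially. If only the set of failure times matters, it converges to an explicit limit, which is positive exactly when a certain operator is of trace class.

Our main result, Theorem 7, extends this effect to interacting clocks. It requires a stationary ergodic system with a fixed number of clock types, no cancellation, and clock counts whose variances are at most of the order of their means. The lifetime densities must satisfy a regularity condition, which holds for lognormal and phase-type laws and for gamma and Weibull laws of shape above $1/2$. For most states $s$, the state process then has i.i.d. cycles of mean length at most $C\ell/\pi(s)$. Here $\pi$ is the steady-state distribution, $\ell$ measures the time needed for the active clocks to expire, and $C$ does not depend on the size of the system.

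For phase-type clocks it is classical to count the clocks in each phase, at a polynomial cost whose exponent grows with the number of phases. Outside that class we know of no earlier construction with subexponential cycle lengths for these queues.

The closest mathematical work concerns unordered samples. Harchaoui, Liu and Pal [6] study the permanent in (2) below through a chaos expansion, and Han and Niles-Weed [5] prove dimension-free $\chi^2$ bounds for permutation mixtures. Splitting needs something different: a pointwise lower bound on a product set, which must contain the ages generated by the system.

Section 2 describes the systems and the obstacle. Section 3 proves two minorization results. Section 4 constructs and identifies the cycles. Section 5 treats the two queues and returns to the opening question.

## 2. Discrete-event systems with many clocks

We use generalized semi-Markov processes whose transitions do not distinguish between clocks of the same type.

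**Definition 1.** A *symmetric system* has a countable state space and $J$ types of clock. In state $s$ there are $n_j(s)$ active clocks of type $j$, with $1\le n(s)=\sum_j n_j(s)<\infty$. All clocks run down at unit rate. When a clock of type $j$ expires, the next state $s'$ is drawn from a distribution depending only on $(s,j)$. No clock is cancelled, so $n_i(s')\ge n_i(s)-I(i=j)$, and new clocks are started to bring the counts to $n_i(s')$. A new clock of type $i$ has lifetime $c_iX$, where $c_i>0$ is a constant and $X\sim F_i$ is independent of all earlier variates. Each $F_i$ has a density and mean 1.

Let $S(t)$ be the state at time $t$. Fix one type, drop its subscript, and choose the time unit so that $c=1$. Let $f$ be the density of $F$, put $\bar F=1-F$, and define

$$\mu(dx)=\bar F(x)\,dx,\qquad \bar\mu(t)=\mu([t,\infty)),\qquad \xi(a,r)=\frac{f(a+r)}{\bar F(a)\bar F(r)}.$$

Given the history of states, starts and expiries, the residual lifetimes of the active clocks are independent. That of a clock of age $a$ has law $\xi(a,r)\mu(dr)$.

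In a stationary renewal process, the age and residual lifetime have joint law $\xi\,d\mu\,d\mu$. For $n$ independent such processes, an event on which the ages and labelled residuals are independent corresponds to functions $g,g'\ge0$ with

$$g(a)g'(r)\le\prod_{i=1}^n\xi(a_i,r_i)\quad\text{a.e.}\tag{1}$$

Its probability is $\int g\,d\mu^n\int g'\,d\mu^n$.

**Proposition 1.** *If $F$ is not exponential, there is a $\varrho<1$ such that (1) implies $\int g\,d\mu^n\int g'\,d\mu^n\le\varrho^n$.*

**Proof.** Apply (1) at $(a,r)$, $(a',r')$, $(a,r')$ and $(a',r)$. Multiplying, taking square roots and integrating gives the bound with

$$\varrho^2=\int\big[\xi(a,r)\xi(a',r')\big]^{1/2}\big[\xi(a,r')\xi(a',r)\big]^{1/2}d\mu^4 .$$

By the Cauchy–Schwarz inequality, $\varrho<1$ unless the two brackets agree a.e. In that case, integrating out $a'$ and $r'$ gives $\xi=1$, so $F$ is exponential. □

The future of $S$ depends on the residuals of each type only as an unordered collection. Listed in random order, they have conditional density

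$$L_n(a,r)=\frac1{n!}\sum_{\tau}\prod_{i=1}^n\xi(a_i,r_{\tau(i)})=\frac{\operatorname{per}\big(\xi(a_i,r_j)\big)}{n!}\tag{2}$$

with respect to $\mu^n$. Here $\tau$ runs over permutations and per denotes the permanent. It therefore suffices to bound $L_n$ from below. For interacting clocks we will use the following condition.

**Definition 2.** We call $F$ *regular* if it has finite variance, $f$ is positive and continuously differentiable on $(0,\infty)$ and bounded on $[1,\infty)$, and

$$I_F=\int_0^\infty d(t)\,\bar\mu(t)^{1/2}\,dt<\infty,\qquad\text{where }d(t)^2=\int\big(\partial_t\xi(t,r)\big)^2\mu(dr).$$

**Remark 1.** Let $h=f/\bar F$. Since $\bar F(t)\bar F(r)\ge\bar F(x)\bar F(x/2)$ for $x=t+r$,

$$d(t)^2\bar\mu(t)\le\frac{\bar\mu(t)}{\bar F(t)}\int_t^\infty\Big(\frac{f'(x)}{\bar F(x)}+h(t)h(x)\Big)^2\frac{\bar F(x)}{\bar F(x/2)}\,dx .$$

For gamma, Weibull and phase-type laws, the last ratio decays faster than any power and the other factors grow at most polynomially. For lognormal laws, $\bar\mu(t)/\bar F(t)=O(t)$, the squared term is $O(t^{-2}x^{-2}\log^4x)$, and the last ratio is $O(x^{-c})$ for some $c>0$. The bound is then $O(t^{-2-c}\log^4t)$ at infinity.

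Near zero, the bound is $O(1)$ for lognormal and phase-type laws, and $O(t^{2\alpha-3}+|\log t|)$ for gamma and Weibull laws of shape $\alpha>1/2$. All of these laws are therefore regular.

## 3. Two minorization results

Let $\Lambda_n$ be the supremum of $\int g\,d\mu^n\int g'\,d\mu^n$ over $g,g'\ge0$ with $g(a)g'(r)\le L_n(a,r)$ a.e. This is the best splitting probability for $n$ independent stationary clocks without labels. Let $\Xi$ be the operator on $L^2(\mu)$ with kernel $\xi-1$. It is a contraction, being a centred conditional expectation.

**Theorem 2.** *Let $F$ have a density and mean 1. If $\Xi$ is of trace class, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, then*

$$\lim_{n\to\infty}\Lambda_n=\prod_{j}\Big(\frac{1-\sigma_j}{1+\sigma_j}\Big)^{1/2}.\tag{3}$$

*Otherwise $\Lambda_n\to0$.*

**Proof.** *Upper bound.* Let $\psi_1,\dots,\psi_d$ and $\chi_1,\dots,\chi_d$ be orthonormal families of mean-zero functions with $\langle\psi_i,\Xi\chi_j\rangle=\rho_jI(i=j)$ and $\rho_j\ge0$. The vectors $n^{-1/2}\sum_i\psi(a_i)$ and $n^{-1/2}\sum_i\chi(r_i)$ do not depend on the labels. Under $L_n\,d\mu^n d\mu^n$ they therefore converge jointly to standard normal vectors whose $j$th coordinates have correlation $\rho_j$.

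Let $0<\Lambda<\limsup\Lambda_n$. Along a subsequence, the joint law of the two vectors dominates $\Lambda$ times a product of probability measures. These measures are tight, so the normal limit has the same property.

Add independent $N(0,\eta)$ noise to all $2d$ coordinates and rescale. With $\tilde\rho_j=\rho_j/(1+\eta)$, we obtain continuous probability densities $\alpha,\beta$ such that, everywhere,

$$\Lambda\alpha(x)\beta(y)\le\prod_{j\le d}\frac{1}{2\pi(1-\tilde\rho_j^2)^{1/2}}\exp\Big(-\frac{(x_j-y_j)^2}{4(1-\tilde\rho_j)}-\frac{(x_j+y_j)^2}{4(1+\tilde\rho_j)}\Big).$$

The Prékopa–Leindler inequality [4] says that if $G((x-y)/2)\ge(\alpha(x)\beta(y))^{1/2}$ for all $x,y$, then $\int G\ge1$. Drop the terms $(x_j+y_j)^2$, apply this inequality, and let $\eta\downarrow0$. The result is

$$\Lambda\le\prod_{j\le d}\Big(\frac{1-\rho_j}{1+\rho_j}\Big)^{1/2}\le\exp\Big(-\sum_{j\le d}\rho_j\Big).$$

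In the trace class case, take singular functions and let $d\to\infty$. Otherwise, singular value decompositions of finite-dimensional compressions of $\Xi$ make $\sum\rho_j$ arbitrarily large.

*Lower bound.* We may assume that $\sum\sigma_j<\infty$ and $\sigma_1<1$. Write $\xi(a,r)=1+\sum_j\sigma_j\psi_j(a)\chi_j(r)$ in terms of the singular functions.

Let $m$ be a sequence of nonnegative integers with finite sum $p$. Put $\sigma^m=\prod\sigma_j^{m_j}$ and $m!=\prod m_j!$, and let $j_1,\dots,j_p$ list each $j$ exactly $m_j$ times. Define

$$\Phi_{n,m}(a)=\Big(\frac{\sigma^m(n-p)!}{n!\,m!}\Big)^{1/2}\sum_{i_1,\dots,i_p\text{ distinct}}\psi_{j_1}(a_{i_1})\cdots\psi_{j_p}(a_{i_p})$$

for $p\le n$, and $\Phi_{n,m}=0$ otherwise. Define $\Psi_{n,m}(r)$ in the same way from the $\chi_j$. Expanding the product in (2) and averaging over $\tau$ gives

$$L_n(a,r)=\langle\Phi_n(a),\Psi_n(r)\rangle_{\ell^2}\quad\text{a.e.}$$

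Let $x_1,x_2,\dots$ be independent standard normals, and put $\Phi_m(x)=\sigma^{m/2}\prod_jH_{m_j}(x_j)$, where the $H_i$ are the orthonormal Hermite polynomials. Under $\mu^n$, any finite set of coordinates of $\Phi_n$ converges in law to the corresponding coordinates of $\Phi(x)$ [20]. Orthonormality gives $E\Phi_{n,m}^2\le\sigma^m$, and $\sum_m\sigma^m=\prod(1-\sigma_j)^{-1}<\infty$. Hence $\Phi_n$ converges in law to $\Phi(x)$ in $\ell^2$, and so does $\Psi_n$.

Let $y$ be an independent copy of $x$. Mehler's formula and the inequality $2x_jy_j\ge-x_j^2-y_j^2$ give

$$\langle\Phi(x),\Phi(y)\rangle=\prod_j\frac{1}{(1-\sigma_j^2)^{1/2}}\exp\Big(\frac{2\sigma_jx_jy_j-\sigma_j^2(x_j^2+y_j^2)}{2(1-\sigma_j^2)}\Big)\ge b(x)b(y),$$

where

$$b(x)=\prod_j(1-\sigma_j^2)^{-1/4}\exp\Big(-\frac{\sigma_jx_j^2}{2(1-\sigma_j)}\Big).$$

The function $b$ is bounded and a.s. positive, and $(Eb(x))^2$ equals the right side of (3).

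By Skorokhod's theorem, we can couple $a\sim\mu^n$ with $x$ so that $\|\Phi_n(a)-\Phi(x)\|\to0$ in probability. Independently, couple $r$ with $y$ in the same way. Fix $M\ge1$ and $\varepsilon\in(0,1)$, choose $\eta>0$ with $2M\eta+\eta^2\le\varepsilon/M^2$, and set

$$E_n=\{\|\Phi_n(a)-\Phi(x)\|\le\eta,\ \|\Phi(x)\|\le M,\ b(x)\ge1/M\}.$$

Define $E_n'$ analogously from $(r,y)$. Since $L_n\ge0$,

$$L_n(a,r)\ge(1-\varepsilon)\,b(x)I(E_n)\,b(y)I(E_n').$$

Conditioning on $(a,r)$ turns the right side into a product $g(a)g'(r)$. Let $n\to\infty$, then $M\to\infty$ and $\varepsilon\downarrow0$. □

**Remark 2.** In the trace class case the product (3) is positive. Indeed, $\sigma_1=1$ would give nonconstant $\psi,\chi$ with $\psi(a)=\chi(r)$ for a.e. $(a,r)$ such that $f(a+r)>0$. Then $\psi(a)=\psi(a+x'-x)$ for a.e. $a\in(0,x)$, for a.e. pair $x<x'$ in $\{f>0\}$. There are arbitrarily small such shifts with $x$ arbitrarily near the top of the support, which forces $\psi$ to be constant. Minus the logarithm of each factor in (3) is Wyner's common information for a normal pair [24].

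Theorem 2 concerns independent ages and gives no explicit minorization. We now give a deterministic bound.

Assume that $F$ is regular. Put $\omega(t)=d(t)\bar\mu(t)^{-1/2}$, which is locally integrable, and let $\mathcal H=L^2(\omega(t)dt)$. Define maps $u,v$ into $\mathcal H$ by

$$u(a)(t)=I(t\le a)-\bar\mu(t),\qquad v(r)(t)=\partial_t\xi(t,r)/\omega(t).$$

Where $\omega(t)=0$, the derivative vanishes for every $r$ by continuity, and we set $v(r)(t)=0$. Both $\int\|u\|^2d\mu$ and $\int\|v\|^2d\mu$ are at most $I_F$. Whenever $\|v(r)\|<\infty$, Fubini's theorem gives

$$\langle u(a),v(r)\rangle=\xi(a,r)-\int\xi(x,r)\,\mu(dx)=\xi(a,r)-1.\tag{4}$$

Integrating (4) over $r$ shows that $\int v\,d\mu$ is orthogonal to every $u(a)$, and hence to indicators of bounded intervals. Thus $\int v\,d\mu=0$.

By (4), $\Xi$ is a product of two Hilbert–Schmidt operators. It is therefore of trace class, and $\|\Xi\|<1$ by Remark 2.

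**Definition 3.** Let $w$ be $u$ or $v$, and put $\Gamma_w=\int w\otimes w\,d\mu$. Given $M\ge1$ and $\delta>0$, a vector $x\in(0,\infty)^n$ is *$w$-typical* if

$$\Big\|\sum_iw(x_i)\Big\|^2\le M^2n,\qquad\sum_i\|w(x_i)\|^2\le M^2n,\qquad\max_i\|w(x_i)\|^2\le\delta^2n,$$

and $\hat\Gamma_w=n^{-1}\sum_iw(x_i)\otimes w(x_i)$ is within $\delta$ of $\Gamma_w$ in Hilbert–Schmidt norm.

**Theorem 3.** *Let $F$ be regular. For each $M\ge1$ there are $\delta,\lambda>0$ such that $L_n(a,r)\ge\lambda$ whenever $n\ge\delta^{-2}$, $a$ is $u$-typical and $r$ is $v$-typical.*

**Proof.** Write $u_i=u(a_i)$, $v_j=v(r_j)$ and $\xi_{ij}=1+\langle u_i,v_j\rangle>0$.

We first combine matrix scaling with the van der Waerden bound, as in [15]. By Sinkhorn's theorem [22], $\xi_{ij}=n\alpha_i\beta_jD_{ij}$ for some positive $\alpha_i,\beta_j$ and a doubly stochastic matrix $D$. Every such $D$ has $\operatorname{per}D\ge n!/n^n$ [2,3], so $L_n\ge\prod\alpha_i\prod\beta_j$. If $B$ is any positive doubly stochastic matrix, then $\sum B_{ij}\log(D_{ij}/B_{ij})\le0$. Therefore

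$$\log L_n(a,r)\ge\sum_{i,j}B_{ij}\log\frac{\xi_{ij}}{nB_{ij}}.\tag{5}$$

We will choose $B$ close to $(\xi_{ij}/n)$.

Let $\gamma=(1-\|\Xi\|)/3$. By polar decomposition, $\|\Xi\|=\|\Gamma_u^{1/2}\Gamma_v^{1/2}\|$, and the matrix $(\langle u_i,v_j\rangle/n)$ has operator norm $\|\hat\Gamma_u^{1/2}\hat\Gamma_v^{1/2}\|$. The operator square root is norm continuous. We can thus take $\delta$ so small that this matrix has norm at most $1-2\gamma$ and that $\delta M\le\gamma$.

Let $\bar u,\bar v$ be the averages of the $u_i$ and the $v_j$. The row and column sums of $(\xi_{ij}/n)$ are $1+\rho_i$ and $1+\rho'_j$, where $\rho_i=\langle u_i,\bar v\rangle$ and $\rho'_j=\langle\bar u,v_j\rangle$. Typicality gives

$$|\rho_i|,|\rho_j'|\le\delta M,\qquad|\rho|,|\rho'|\le M^2,\qquad\sum_i\rho_i=\sum_j\rho'_j=n\langle\bar u,\bar v\rangle\ge-M^2,$$

where $|\cdot|$ is the Euclidean norm.

For $z=(x,y)\in\mathbb R^{2n}$, put $\mathcal E(z)=n^{-1}\sum_{i,j}\xi_{ij}(x_i+y_j)^2$. On the subspace $\sum x_i=\sum y_j$,

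$$\mathcal E(z)=\sum_i(1+\rho_i)x_i^2+\sum_j(1+\rho'_j)y_j^2+\frac2n\Big(\sum_i x_i\Big)^2+\frac2n\sum_{i,j}\langle u_i,v_j\rangle x_iy_j\ge\gamma|z|^2.$$

The function $\mathcal E(z)-2(\rho\cdot x+\rho'\cdot y)$ is unchanged if a constant is added to every $x_i$ and subtracted from every $y_j$. It therefore has a global minimizer $z$ in this subspace, and there

$$\frac1n\sum_j\xi_{ij}(x_i+y_j)=\rho_i,\qquad\frac1n\sum_i\xi_{ij}(x_i+y_j)=\rho'_j.\tag{6}$$

It follows that $\gamma|z|^2\le\mathcal E(z)=\rho\cdot x+\rho'\cdot y\le2M^2|z|$. Hence $|z|\le2M^2/\gamma$ and $\mathcal E(z)\le4M^4/\gamma$.

The first equation in (6) can be written as

$$(1+\rho_i)x_i=\rho_i-\frac1n\sum_jy_j-\Big\langle u_i,\frac1n\sum_jy_jv_j\Big\rangle.$$

The right side is at most $\delta(M+|z|+M|z|)$ in absolute value, and the same bound holds for $(1+\rho_j')y_j$. After decreasing $\delta$ in terms of $M$ and $\gamma$ alone, we have $|x_i|,|y_j|<1/2$ for all $i,j$.

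Now $B_{ij}=\xi_{ij}(1-x_i-y_j)/n$ is positive, and it is doubly stochastic by (6). Since $-\log(1-t)\ge t$, (5) yields

$$\log L_n(a,r)\ge\sum_{i,j}B_{ij}(x_i+y_j)=\sum_i\rho_i-\mathcal E(z)\ge-M^2-4M^4/\gamma.\qquad\square$$

## 4. Constructing the cycles

Two tasks remain. We must show that the dependent ages in a running system are typical, and we must carry out the splitting without computing a permanent.

Consider a stationary version of a symmetric system on the whole time axis. Fix a type with regular distribution $F$, and again take $c=1$. Let $N(t)$ count its active clocks, and put $N=N(0)$ and $\kappa=EN$. We assume that

$$\kappa<\infty,\qquad\operatorname{Var}N\le K(1+\kappa).\tag{7}$$

Let the clocks of this type started before time 0 have start times $-x_i$ and lifetimes $X_i$. Each lifetime is independent of the past at its start, so Campbell's formula gives

$$E\sum_i\varphi(x_i,X_i)=\kappa\int_0^\infty E\varphi(x,X)\,dx,\qquad X\sim F.\tag{8}$$

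In particular, the ages at time 0 have mean measure $\kappa\mu$, as do the residuals. The next lemma shows that (7) controls the whole age profile. Renewal equations play a related role in many-server limit theorems [19].

**Lemma 4.** *Let $Z(t)$ count the active clocks of age at least $t>0$ at time 0. Under (7),*

$$E\big(Z(t)-N\bar\mu(t)\big)^2\le C(1+\kappa)\bar\mu(t),$$

*where $C$ depends only on $F$ and $K$.*

**Proof.** Let $U=\sum_{i\ge0}F^{*i}$ be the renewal measure, and let $V$ be $U$ minus Lebesgue measure on $[0,\infty)$. Because $F$ has a density and finite variance, $V$ has finite total variation $\|V\|$ [14,23].

Put $z(x)=\bar F(x)I(x\ge t)$. Then $U*z$ is the distribution function of the signed measure $\zeta=z(x)\,dx+V*dz$ on $[0,\infty)$. This measure has total mass $\bar\mu(t)$, and $\|\zeta\|\le\bar\mu(t)+2\|V\|\bar F(t)$. Since $\bar F(t)^2=2\int_t^\infty f\bar F$, with $f$ bounded on $[1,\infty)$ and $\bar\mu(1)>0$, we get $\|\zeta\|^2\le C\bar\mu(t)$ for all $t$.

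The renewal equation says that $E\zeta((x-X,x])=z(x)$. Hence

$$\varphi(x,X)=I(t\le x<X)-\zeta((x-X,x])$$

has mean zero for each $x$. Clock $i$ is active at time $-y$ exactly when $y\in(x_i-X_i,x_i]$, so

$$Z(t)-N\bar\mu(t)=\sum_i\varphi(x_i,X_i)+\int\big(N(-y)-N\big)\,\zeta(dy).$$

The sum converges absolutely by (8). Over any bounded time window, its terms are martingale differences when taken in order of starting. By (8), its second moment is therefore at most

$$\kappa\int_0^\infty E\varphi(x,X)^2dx\le2\kappa\big(\bar\mu(t)+\|\zeta\|^2\big).$$

Here we used $\int_0^\infty|\zeta|((x-X,x])\,dx=X\|\zeta\|$. By Minkowski's inequality, the integral against $\zeta$ has second moment at most $4\|\zeta\|^2\operatorname{Var}N$. □

**Lemma 5.** *Given a regular $F$, $K<\infty$ and $\varepsilon>0$, there are $\lambda\in(0,1]$ and permutation-invariant sets $A_n,B_n\subseteq(0,\infty)^n$ such that:*

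1. *for every $n$, $L_n\ge\lambda$ on $A_n\times B_n$ and $\mu^n(B_n)\ge1/2$;*
2. *in every stationary symmetric system satisfying (7), the ages at time 0 lie in $A_N$ with probability at least $1-\varepsilon$.*

*The empty list is regarded as a member of $A_0$.*

**Proof.** First consider large $\kappa$. All limits below are uniform over systems satisfying (7). We have $N/\kappa\to1$ in probability. Since $\sum_iu(a_i)(t)=Z(t)-N\bar\mu(t)$, Lemma 4 and (8) give

$$E\Big\|\sum_iu(a_i)\Big\|^2\le C(1+\kappa)I_F,\qquad E\sum_i\|u(a_i)\|^2\le\kappa I_F.$$

Choose $M$ so that the first two conditions of Definition 3 hold with probability at least $1-\varepsilon/4$ for all large $\kappa$, and so that $M^2\ge8I_F$. Take $\delta$ from Theorem 3.

The third condition fails with probability at most $P(N<\kappa/2)+\kappa\mu(\|u\|^2>\delta^2\kappa/2)$, which tends to zero.

For the fourth condition, Lemma 4 gives $E\|\kappa^{-1}\sum_ig(a_i)-\int g\,d\mu\|\to0$ for step functions $g$ with values in the Hilbert–Schmidt operators. By (8) and approximation in $L^1(\mu)$, this extends to $g=u\otimes u$. Thus there is a $\kappa_0$ such that, when $\kappa\ge\kappa_0$, the ages are $u$-typical with probability at least $1-\varepsilon/2$.

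Next let $r\sim\mu^n$. Since $\int v\,d\mu=0$, the first two conditions for $v$ fail with total probability at most $2I_F/M^2\le1/4$. The other two hold with probability tending to 1, by square integrability and the law of large numbers.

Choose $n_0\ge\max(\delta^{-2},2\kappa_0/\varepsilon)$ so that $r$ is $v$-typical with probability at least $1/2$ for all $n\ge n_0$. For these $n$, let $A_n$ and $B_n$ be the sets of $u$-typical and $v$-typical vectors. Then

$$P(N\ge n_0,\ a\notin A_N)\le\varepsilon/2$$

for every $\kappa$, by Markov's inequality when $\kappa<\kappa_0$.

For $n<n_0$, let $A_n=B_n=[1/b,b]^n$. By (7), there is a $\kappa_1$ such that $P(N<n_0)\le\varepsilon/2$ when $\kappa>\kappa_1$. When $\kappa\le\kappa_1$, some age falls outside $[1/b,b]$ with probability at most $\kappa_1(1-\mu([1/b,b]))$. Choose $b$ so that this is at most $\varepsilon/2$ and $\mu([1/b,b])^{n_0}\ge1/2$. Since $\xi$ is bounded away from zero on $[1/b,b]^2$, a smaller $\lambda$ than that of Theorem 3 covers all $n$. □

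For the splitting step we use two published algorithms.

- The permanent of a nonnegative integer matrix can be estimated within a factor $1\pm\eta$, with probability at least $1-\eta'$, in time polynomial in the input size, $1/\eta$ and $\log(1/\eta')$ [10].
- From a coin with unknown success probability $p\ge1/4$, one can generate a Bernoulli$(1/(8p))$ variable with a bounded expected number of flips [13, Section 3]. This is a Bernoulli factory in the sense of [12].

We charge unit cost for real arithmetic, for random numbers, and for evaluating fixed functions of at most two variables determined by the $F_j$, such as $\xi(a,r)$ and $\langle v(r),v(r')\rangle$. Membership in $A_n$ or $B_n$ can then be checked in $O(n^2)$ operations. On $A_n\times B_n$ the entries $\xi(a_i,r_j)$ are $O(n)$.

**Lemma 6.** *Let $(\xi_{ij})$ be an $n\times n$ matrix with entries in $(0,b]$, where $b\ge1$, and with permanent at least $\lambda n!$, where $\lambda\in(0,1]$. Put $W(\tau)=\prod_i\xi_{i\tau(i)}$. There is a randomized test of permutations such that*

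$$\sum_\tau W(\tau)\,P(\tau\text{ is accepted})=\lambda n!/8.\tag{9}$$

*Its expected running time is polynomial in $n$, $\log b$ and $\log(1/\lambda)$.*

**Proof.** Round the entries down to multiples of $\lambda/(2nb^{n-1})$. The new weights satisfy $W-\lambda/2\le\tilde W\le W$, so their sum $\Sigma$ is at least $\lambda n!/2$.

We define a random distribution $q$ on permutations by the usual reduction of sampling to counting [11]. Given $\tau(1),\dots,\tau(i-1)$, choose a free column $j$ with probability proportional to the rounded entry $(i,j)$ times an estimate of the remaining permanent. Choose uniformly if all these products vanish. Use independent estimates for different partial assignments, with $\eta=1/(8n)$ and $\eta'=1/(2n^2)$.

Only the estimates along one path are ever needed. In polynomial time we can thus generate $q(\tau)$ for a given $\tau$, or generate $\tau\sim q$ together with $q(\tau)$.

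For fixed $\tau$, all the estimates on its path are accurate with probability at least $1/2$. The exact ratios telescope, so in that case

$$q(\tau)\ge(1-2\eta)^n\,\tilde W(\tau)/\Sigma\ge\tilde W(\tau)/(2\Sigma).$$

We also have $W(\tau)/(\lambda n!)\ge\tilde W(\tau)/(2\Sigma)$. Hence

$$p=\sum_\tau E\min\Big(q(\tau),\frac{W(\tau)}{\lambda n!}\Big)\ge\frac14 .$$

To flip a $p$-coin, draw $\tau'$ from a fresh $q$ and report success with probability $\min\{1,W(\tau')/(\lambda n!\,q(\tau'))\}$.

Now let the given $\tau$ pass a first stage with probability $\min\{1,\lambda n!\,q(\tau)/W(\tau)\}$. The $W$-weighted sum of the passing probabilities is $\lambda n!\,p$. Accept $\tau$ if it passes and an independent Bernoulli$(1/(8p))$ variable equals 1. This gives (9). □

We now restore the types and their time scales. Let $\pi$ be the law of $S(0)$, and let $\ell>0$ be the unique solution of

$$\ell=\sum_{j=1}^J\kappa_j\int(c_jx-\ell)^+\mu_j(dx).\tag{10}$$

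By (8), the largest residual lifetime at time 0 has mean at most $2\ell$.

**Theorem 7.** *Fix regular distributions $F_1,\dots,F_J$, $K<\infty$ and $\varepsilon\in(0,1)$. There is a constant $C$, depending only on these, with the following property. Suppose that a symmetric system with these clock distributions has a stationary ergodic version in which every type satisfies (7). Then, for each $s$ in a set of $\pi$-probability at least $1-\varepsilon$, the system can be started in $s$, with random clock readings, so that:*

1. *$S$ is regenerative, with i.i.d. cycles and steady-state distribution $\pi$;*
2. *the mean cycle length is at most $C\ell/\pi(s)$;*
3. *the regenerations are identified exactly, as they occur, from the ages and readings of the active clocks, at an expected cost per cycle of at most $Cn(s)^C/\pi(s)$.*

**Proof.** We work first with the stationary version.

*Choice of state.* Apply Lemma 5 to each type with $\varepsilon/(4J)$ in place of $\varepsilon$, measuring its clocks in units of $c_j$. Call the resulting constants $\lambda_j$.

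Let $R_i$ be the residual lifetimes of all the active clocks, and let $\Delta$ be the conditional mean of $\sum_i(R_i-\ell)^+$ given the ages. By (8) and (10), $E\Delta=\ell$. Let $G$ be the event that $\Delta\le4\ell/\varepsilon$ and that the ages of each type lie in their set $A_{N_j}$. Then $P(G)\ge1-\varepsilon/2$. The states with $P(G\mid S(0)=s)\ge1/2$ therefore have total probability at least $1-\varepsilon$. Fix such an $s$.

*The procedure.* Inspect the system at times $0,\ell,2\ell,\dots$. Call an inspection *good* if the state is $s$ and the conditions defining $G$ hold. At a good inspection, make an *attempt* unless some clock that was active at the previous attempt is still running.

In an attempt, treat each type with $n=n_j(s)\ge1$ as follows. Sort its residuals into a vector $r$, and let $\tau$ be the permutation for which clock $i$ has residual $r_{\tau(i)}$. Check that $r\in B_n$, and if so apply Lemma 6 to $(\xi(a_i,r_{i'}))$ and $\tau$. The attempt *succeeds* if every type passes.

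*Regeneration.* Condition on the history at an attempt, including the outcomes of earlier attempts. Those outcomes involve only expired clocks and auxiliary random numbers, so they do not alter the conditional law of the current residuals. The types are thus conditionally independent, and for each type $(r,\tau)$ has law $W(\tau)\mu^n(dr)$ on increasing vectors $r$. By (9), the type passes with sorted residuals in $dr$ with probability

$$\frac{\lambda_j}{8}\,n!\,I(r\in B_n)\,\mu^n(dr).$$

This does not involve the ages. Every attempt therefore succeeds with the same conditional probability $\theta\ge\prod_j(\lambda_j/16)$. Given success, the sorted residuals have a fixed law $\nu$ and are independent of the history.

The subsequent path of $S$ depends only on these sorted residuals and on new variates. So do the later attempts and their outcomes, because no attempt is made until all the present clocks have expired. The successes are therefore regeneration times with i.i.d. cycles. Let $Y\le\infty$ denote a cycle length.

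*Cycle length.* Let $D$ be the largest residual at an attempt made at time $T$. Its conditional mean is at most $\ell+4\ell/\varepsilon$, and $[T,T+D)$ contains at most $1+D/\ell$ inspections. Every good inspection lies in one of these intervals. Counting over the first $m$ inspections gives

$$\frac{m\pi(s)}2\le\Big(2+\frac4\varepsilon\Big)E[\text{attempts}]\le\frac{6}{\varepsilon\theta}E[\text{successes}].$$

By the elementary renewal theorem, $\limsup_m E[\text{successes}]/(m\ell)\le1/EY$, where $1/\infty=0$. Hence

$$EY\le\frac{12\,\ell}{\varepsilon\theta\,\pi(s)}.$$

The stationary version regenerates with positive probability. On that event, its long-run fractions of time in each state are given by the regenerative ratio formula. By ergodicity they also equal $\pi$. Starting in $s$ with readings drawn from $\nu$, and treating time 0 as a success, now gives the first two claims.

Finally, a cycle contains on average $EY/\ell$ inspections, each costing $O(n(s)^2)$, and $1/\theta$ attempts. Lemma 6 gives the third claim. □

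## 5. Discussion

Condition (7) involves only the numbers of active clocks, which makes it simple to check. For a regular $F$, let $\ell_k$ solve $\ell_k=k\int(x-\ell_k)^+\mu(dx)$. Then $\ell_k=O(k)$ always, $\ell_k=k^{o(1)}$ if $F$ has all moments, and $\ell_k=O(\log k)$ if $F$ has an exponential moment.

**Corollary 8.** *Let $F$ and $\tilde F$ be regular. In each of the following first-come first-served queues, for large $k$, the number in system has i.i.d. regenerative cycles that can be identified at an expected cost per cycle polynomial in $k$.*

(a) *A single server is fed by $k$ independent renewal sources with interarrival distribution $F$. Service times are $\rho/k$ times $\tilde F$ variates, with $\rho\in(0,1)$ fixed. The mean cycle length is $O(\ell_k)$.*

(b) *There are $k$ servers with service distribution $F$. Interarrival times are $1/(k-\beta\sqrt k)$ times $\tilde F$ variates, with $\beta>0$ fixed. The mean cycle length is $O(\sqrt k\,\ell_k)$.*

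**Proof.** Both queues are symmetric systems with two types, and Loynes' construction [16] gives stationary ergodic versions. The type with distribution $\tilde F$ has at most one active clock. It satisfies (7) and contributes $O(1/k)$ to (10), so $\ell=O(\ell_k)$.

In (a) the number of arrival clocks is constant, so (7) holds. The empty state has probability $1-\rho$, so it belongs to the set in Theorem 7 once $\varepsilon<1-\rho$.

In (b), let $Q=(k-S(0))^+$ be the number of idle servers. Little's law gives $EQ=\beta\sqrt k$. Let $N^\infty\le S(0)$ be the number in an infinite-server queue with the same input. Its mean is $k-\beta\sqrt k$.

The covariance measure of the arrival process has total variation at most $2k\|\tilde V\|$, where $\tilde V$ is defined from $\tilde F$ as in Lemma 4. Conditioning on the arrivals therefore gives

$$\operatorname{Var}N^\infty\le k+2k\|\tilde V\|\int_0^\infty\bar F(x)^2dx .$$

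Thus $EQ^2\le E(k-N^\infty)^2\le K'k$ for a constant $K'$, which verifies (7).

By the Cauchy–Schwarz inequality, $P(Q>0)\ge p=\beta^2/K'$. Markov's inequality then gives a constant $M$ with $P(0<Q\le M\sqrt k)\ge p/2$. Take $\varepsilon=p/4$ in Theorem 7. One of the states it provides has probability at least $p/(4M\sqrt k)$. □

For comparison, with Poisson arrivals the queue in (b) is empty with probability at most $e^{-(k-\beta\sqrt k)}$. The usual cycles based on an empty system are thus exponentially long.

These results are consistent with the nonexistence theorems of [9], because we use the clock densities as well as variates. We never evaluate an $m$-step kernel, or even the density $L_n$ being split. The process that regenerates is $S$ and not the vector of labelled clocks, which is how Proposition 1 is avoided.

Some limitations remain. The constant $C$ can grow exponentially with the number of types, and we have not treated cancelled clocks. We have made no attempt to optimize the constants, and the polynomial in Lemma 6 has high degree. That proof uses [10] only to obtain a proposal $q$ with a known lower bound on $p$, so any cheaper proposal with such a bound would give a cheaper exact test.

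Finally, we return to the $n$ components of the introduction. Suppose that their lifetimes are Erlang with two stages. Then $\xi$ has rank two, so $\Xi$ has rank one, and

$$\sigma_1=\Big|\int\xi(a,a)\,\mu(da)-1\Big|=2\int_0^\infty\frac{e^{-x}}{1+x}\,dx-1\approx0.193 .$$

If we must know which component fails at each time, the best probability tends to zero exponentially fast, by Proposition 1. If we need only the failure times, Theorem 2 shows that it tends to $((1-\sigma_1)/(1+\sigma_1))^{1/2}\approx0.82$.
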